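# Only Mean–Covariance Costs Are Semi-Explicitly Solvable in Linear Mean-Field-Type Games with Additive Noise and Variance-Penalized Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time mean-field-type games have been solved semi-explicitly for variance costs under additive noise, and for higher central moments under a special multiplicative noise. Skewness, kurtosis, expectiles and extremiles have been proposed as the next cases. We prove a converse for linear dynamics with additive noise. The state cost may be any nonnegative, Wasserstein-lower-semicontinuous functional of the law of the state, with no convexity, smoothness or homogeneity. Suppose that, for all horizons and all values of the gains, weights and noise amplitudes, the equilibrium costs depend on a fixed number of continuous statistics of the law, or on a fixed number of continuous coefficients. If control fluctuations are penalized by their variance, then in every dimension the state cost must be a function of the mean and the covariance. If the state is scalar and the penalty is a convex polynomial of degree at least four, it must be a function of the mean alone. The proof shows that the response of the cost to weak noise determines the spectral distribution of the Jacobian of the optimal feedback.

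## I. Introduction

In a mean-field-type game (MFTG), costs depend on the law of the state, so dynamic programming takes place on a space of probability measures. A semi-explicit solution replaces this infinite-dimensional problem by a recursion for a few coefficients, which multiply a few statistics of the law.

Barreiro-Gomez, Duncan, Pasik-Duncan and Tembine [1] obtained such solutions for scalar games with higher-order costs. The mean may carry any even power in their results. The fluctuations are more restricted: under additive noise they are measured by the variance, and higher central moments appear only when the noise multiplies the entire fluctuation. The authors close by proposing skewness, kurtosis, expectiles and extremiles as further risk measures.

We show that the restriction to the variance comes from the problem and not from the method. For additive noise and the control costs of [1], no other risk measure of the state admits a finite-dimensional solution valid for all coefficients, in any of the three senses defined in § II-B.

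### A. Previous Works

We begin with solvable classes. The discrete-time linear-quadratic theory and dynamic programming on measures are developed in [2], [3]. The direct method for games is given in [4] and extended to non-quadratic costs in [5], [1]. Lasry, Lions and Seeger [6] construct finite-dimensional reductions of deterministic mean field games. These works give sufficient conditions. Sopasakis and Vlahakis [7] study a nested risk-averse regulator whose value functions are not quadratic, and approximate them.

The closest necessary conditions known to us come from other subjects. The Darmois–Koopman–Pitman theorem characterizes models with a sufficient statistic of fixed dimension; see [8] for merely continuous statistics. The cubic sensor has no finite-dimensional filter [9]. Cumulants [10] and the variance [11] have been characterized through additivity over independent sums. We assume no additivity. Indeed, additivity cannot explain our result: all cumulants evolve autonomously under additive noise, and the obstruction appears only when noise and control interact.

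### B. Contributions

*Variance-Penalized Controls, Any Dimension*

- For a nonnegative lower semicontinuous state cost, the problem closes on finitely many statistics if and only if that cost depends only on the mean and the covariance (Theorem 1).
- The same condition is necessary for a formula with finitely many coefficients, linear or not, for either the cost or the strategy.
- For a scalar state and a finite cost, the direct method further requires the variance to enter linearly (Proposition 1).

*Higher-Order Control Costs, Scalar State*

- With a convex polynomial control penalty of degree at least four, only state costs that depend on the mean alone can be solved in these senses (Theorem 2).

*Arbitrary Control Costs*

- A Lipschitz state cost of polynomial growth that admits a formula with finitely many coefficients depends on finitely many moments (Proposition 2). This excludes such formulas for expectiles and extremiles, whatever the control cost.

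### C. How Does Weak Noise Reveal the Law?

The following sketch is made rigorous in § V. Consider a stretch of quadratic control followed by a cost whose Hessian, seen from the particle at $z$, is $\Theta(z)$. At time $\tau$ before the end, the Riccati equation turns this Hessian into $\Theta(\mathrm{Id}+\tau\Theta)^{-1}$. A weak noise of amplitude $\sigma$ at that time therefore raises the cost by about
$$\tfrac12\sigma^2\,\mathbb E\,\mathrm{tr}\,\Theta(\mathrm{Id}+\tau\Theta)^{-1}.$$

As $\tau$ varies, these traces determine the distribution of the eigenvalues of $\Theta$. Cartan recovered principal curvatures from the mean curvatures of parallel hypersurfaces in the same way [12].

If the eigenvalues vary with $z$, each small atom of the initial law produces its own atom in this distribution. Finitely many continuous quantities cannot record arbitrarily many atoms. We show this with the Borsuk–Ulam theorem, as in the theory of nonlinear widths [13]. Hence the eigenvalues are constant, and the feedback is affine.

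### D. Recovering a Spectrum from Riccati Traces

Write $\psi_\tau(a)=a/(1+\tau a)$.

**Lemma 1.** Let $T>0$, and let $\mathfrak n$ be a finite signed measure on $[-1/T,\infty)$. If $\int\psi_\tau\,d\mathfrak n=0$ for a dense set of $\tau\in(0,T)$, then $\mathfrak n$ is concentrated at $0$. □

### E. Structure of the Paper

The model and the main theorem are in § II. Higher-order and arbitrary control costs are treated in § III and § IV. All proofs are collected in § V. Examples follow in § VI, and § VII concludes.

## II. Risk-Aware Games with Variance-Penalized Controls

### A. The Game

Let $s\ge2$ be an even integer and $s'=s/(s-1)$. Let $\mathcal P_s$ be the set of laws on $\mathbb R^n$ with finite $s$-th moment, with the Wasserstein distance $\mathcal W_s$. A functional of laws is applied to a random variable through its law, and $\bar x=\mathbb Ex$.

There are $I\ge1$ agents, and
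$$x_{k+1}=a_kx_k+\sum_{i=1}^I b_{ik}u_{ik}+\sigma_k\epsilon_{k+1},\qquad k=0,\dots,N-1,\tag{1}$$
where $a_k,b_{ik}\in\mathbb R$ and $\sigma_k\ge0$. The noises are i.i.d., with any fixed centered law in $\mathcal P_s$ of identity covariance.

Controls lie in $L^s$ and are adapted to a filtration $(\mathcal F_k)$. The initial state $x_0\sim\mu$ is $\mathcal F_0$-measurable. The noise $\epsilon_{k+1}$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. We use the weak formulation, in which the filtered space is part of the control, so randomization is allowed. Agent $i$ minimizes
$$L_i=\sum_{k=1}^Nq_{ik}D(x_k)+\sum_{k=0}^{N-1}\Big(r_{ik}\,\mathbb E\,c(u_{ik}-\bar u_{ik})+\bar r_{ik}|\bar u_{ik}|^{2p}\Big),\tag{2}$$
with $q_{ik}\ge0$, $r_{ik},\bar r_{ik}>0$, $p\ge1$ and $0\cdot\infty=0$. Throughout, we assume that
$$D:\mathcal P_s\to[0,\infty]\ \text{ is lower semicontinuous and not identically }\infty.\tag{3}$$
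In this section $s=2$ and $c(v)=|v|^2/2$.

### B. What Counts as a Semi-Explicit Solution

An *instance* $\pi$ is a horizon together with coefficients in (1)–(2) for which $b_{ik}=0$ whenever $i\ge2$. In an instance, every equilibrium gives agent 1 the cost
$$V_\pi(\mu)=\inf L_1.$$
A solution of the game that is valid for all coefficients must cover these instances. We impose requirements on instances only, so our necessary conditions apply to any number of agents.

Fix a convex dense set $\mathcal M\subset\mathcal P_s$, for example the finitely supported laws or the Gaussian mixtures. In each property below, $d$ is finite and independent of the horizon.

- **(S) Finitely many statistics.** There is a map $S:\mathcal M\to\mathbb R^d$ such that $S(\mu)=S(\mu')$ implies $V_\pi(\mu)=V_\pi(\mu')$ for every $\pi$. On mixtures of any finitely many members of $\mathcal M$, it is continuous in the mixture weights.

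- **(C) Finitely many cost coefficients.** For each horizon there are a continuous map $\pi\mapsto\theta(\pi)\in\mathbb R^d$ and a function $\Psi$ with $V_\pi(\mu)=\Psi(\theta(\pi),\mu)$ on $\mathcal M$.

- **(U) Finitely many strategy coefficients.** For each horizon there are a continuous map $\pi\mapsto\theta(\pi)\in\mathbb R^d$ and a function $U$ with the following property. For every $\mu\in\mathcal P_s$ with a density, $U(\theta(\pi),x_0,\mu)$ is the first control of an optimal strategy.

No regularity in $\theta$ or $\mu$ is asked of $\Psi$ or $U$. Continuity of $S$ and $\theta$ prevents many real numbers from being coded into one. With $\mathcal M$ the Gaussian mixtures, the statistics may include moments, quantiles and entropy. The solutions in [1] have all three forms.

### C. Characterization of the Solvable Costs

**Theorem 1.** Let $n\ge1$ and $c(v)=|v|^2/2$, and let $D$ satisfy (3) with $s=2$. If any one of (S), (C), (U) holds, then $D(x)$ depends only on the mean and the covariance of $x$. Conversely, every such $D$ satisfies (S). □

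**Remark 1.** The necessity proof uses only instances with $a_k=1$ and no running state cost. Free noise amplitudes are also inessential. Suppose that only instances with $\sigma_k\equiv1$ are allowed. Rescaling the intermediate states then produces arbitrary positive amplitudes at every step but the last, which is all the proof needs. The conclusion therefore holds for $x\mapsto D(x+\epsilon)$, the cost actually charged in that model. □

The direct method looks for a linear formula
$$V_\pi(\mu)=\sum_{j=1}^d\alpha_j(\pi)\phi_j(\mu),\tag{4}$$
with fixed functionals $\phi_j$ and continuous coefficients $\alpha_j$.

**Proposition 1.** In the setting of Theorem 1, let $n=1$ and let $D$ be finite. If (4) holds, then $D(x)=\alpha\,\mathrm{var}(x)+f(\bar x)$ for a constant $\alpha\ge0$ and a function $f$. □

For $f(\bar x)=\bar x^{2p}$ this is the variance-aware cost solved in [1].

## III. Extension to Higher-Order Control Costs

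Without noise, a higher central moment of the state becomes solvable when the control is penalized by the same moment [1]. Additive noise destroys this, and no other risk term can take its place.

**Theorem 2.** Let $n=1$, and let $c\ge0$ be a convex polynomial of degree $s\ge4$ with $c(0)=0$. Let $D$ satisfy (3). If any one of (S), (C), (U) holds, then $D(x)$ depends only on $\bar x$. Conversely, every such $D$ satisfies (S). □

**Remark 2.** This includes the penalties $\mathbb E(u-\bar u)^{2o}$ of [1] for $o\ge2$. It also includes sums of second, third and fourth central moments whose integrand is convex and has degree four. □

## IV. Extension to Arbitrary Control Costs

The next result uses only instances with no control. It therefore holds when the control cost in (2) is replaced by any nonnegative functional that vanishes at zero.

**Proposition 2.** Let $n\ge1$, and suppose that for some integer $m\ge0$,
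$$|D(X)-D(Y)|\le C(1+\|X\|_s+\|Y\|_s)^m\|X-Y\|_s.$$
If (C) holds, then $D$ takes equal values on any two compactly supported laws whose moments agree up to order $m+1$. □

## V. Proofs

*Proof of Lemma 1.* On $[-1/T,\infty)$ we have $|\psi_\tau|\le\max\{1/\tau,1/(T-\tau)\}$ and $\partial_\tau\psi_\tau=-\psi_\tau^2$. So $\int\psi_\tau\,d\mathfrak n$ is smooth on $(0,T)$ and vanishes there. Differentiation gives $\int\psi_{T/2}^j\,d\mathfrak n=0$ for all $j\ge1$. By the Weierstrass theorem, the image of $\mathfrak n$ under $\psi_{T/2}$ is concentrated at $0$. This map is injective and fixes $0$. ∎

Sections V-A to V-D treat Theorems 1 and 2 together. We write $c'$ for the gradient of $c$. Put $\beta(v)=1$ in the quadratic case and $\beta(v)=c''(v)$ otherwise. In both cases $c$ is strictly convex, and
$$c(v)\ge c_0|v|^s,\qquad 0\le\beta(v)\le C(1+|v|)^{s-2}$$
for some $c_0>0$. Probability spaces are enlarged whenever a coupling is needed.

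### A. A Family of Test Problems

Fix $\kappa,t>0$. Let $R(u)=\mathbb Ec(u-\bar u)+|\bar u|^{2p}$, and let $B_t$ be an independent centered Gaussian vector of covariance $t\,\mathrm{Id}$. Define
$$F(X)=\inf_u\{D(X+u)+\kappa R(u)\},\qquad G(y)=F(y+B_t).$$

The functional $R$ is coercive on $L^s$ and Lipschitz on bounded sets. Hence $F$ and $G$ are finite, nonnegative and Lipschitz on bounded sets. Moreover,
$$G\to F\ \text{ as }t\to0,\qquad F\uparrow D\ \text{ as }\kappa\to\infty.\tag{5}$$
For the second limit, note that $F\le D$. If $F(X)$ stays bounded, nearly optimal $u$ tend to $0$ in $L^s$, and (3) applies.

Let $0<T\le1$, $M\ge2$ and $h=T/M$. Let $\xi_1,\dots,\xi_{M-1}$ be standard Gaussian noises. For $\sigma\in[0,\infty)^{M-1}$, put
$$\zeta=\sum_{k=1}^{M-1}\sigma_k\xi_k,\qquad y=x-h\sum_{k=1}^Mv_k+\zeta,$$
$$J(\mu;\sigma)=\inf\Big\{h\sum_{k=1}^M\mathbb Ec(v_k)+G(y)\Big\}.\tag{6}$$
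Here $x\sim\mu$, and each $v_k$ is centered and $\mathcal F_{k-1}$-measurable.

For Gaussian noise, (6) is the value of an instance with $a_k=1$ and terminal cost $D$. The first $M$ steps have $b=-h$, $r=h$ and amplitudes $\sigma_1,\dots,\sigma_{M-1},\sqrt t$. The last step has $b=1$, $r=\kappa$ and no noise. The cheapest way to displace the mean by $m$ costs a constant times $|m|^{2p}$. We scale the weights $\bar r_k$ so that this constant is $\kappa$, which absorbs the mean controls into $F$.

For general noise, replace each Gaussian by a normalized sum of $L$ noises, using extra steps with $b=0$. Call the resulting value $J_L$. These sums converge to the Gaussian in $\mathcal W_s$. Coupling the noises block by block and keeping the controls fixed gives
$$J_L\to J\quad\text{uniformly for bounded }(\mu,\sigma).\tag{7}$$
The same coupling argument shows that $J$ and $J_L$ are Lipschitz in $(\mu,\sigma)$ on bounded sets.

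Fix a radius $\varrho$. Initial laws will satisfy $\|x\|_s<\varrho$. If $|\sigma|\le1$, every control whose cost is at most $J+1$ has $h\sum\mathbb E|v_k|^s\le C$. Therefore
$$\|y-x\|_s\le C_0(\sqrt T+|\sigma|),\tag{8}$$
with $C_0$ independent of $T$ and $M$. Let $\mathcal B$ be the set of laws with $\|y\|_s\le\varrho+2C_0$.

**Lemma 2.** There are a constant $C_1$ and a set $\mathcal K$ of entire vector fields with symmetric Jacobian, compact for locally uniform convergence on $\mathbb C^n$, with the following property. For $y\sim\nu\in\mathcal B$, let $\partial G(\nu)$ be the set of $g\in\mathcal K$ such that $\|g(y)\|_{s'}+\|g'(y)\|_{s'}\le C_1$ and
$$G(y+Z+\Gamma\xi)\le G(y)+\mathbb E\big[g(y)\cdot Z+\tfrac12\Gamma\cdot g'(y)\Gamma\big]+C_1\big(\|Z\|_s^2+\|\Gamma\|_\infty^4\big).\tag{9}$$
Here $Z,\Gamma$ are arbitrary random vectors with $\|Z\|_s,\|\Gamma\|_\infty\le1$, and $\xi$ is a standard scalar Gaussian independent of $(y,Z,\Gamma)$. Then each $\partial G(\nu)$ is nonempty, and $\partial G$ has closed graph. □

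*Proof.* Let $X=y+B_t$, and choose $u$ that is $\eta$-optimal for $F(X)$, with $\eta\le1$. Then $\|u\|_s\le C$. Let
$$\lambda(X)=-\kappa\,\mathbb E[\nabla R(u)\mid X],$$
so that $\|\lambda(X)\|_{s'}\le C$. Given $Z'$ in a bounded subset of $L^s$, realize $u$ conditionally independent of $Z'$ given $X$. Using the control $u-Z'$ at $X+Z'$ gives
$$F(X+Z')\le F(X)+\eta+\mathbb E\,\lambda(X)\cdot Z'+C\|Z'\|_s^2.\tag{10}$$

Let $\varphi_t$ be the density of $B_t$, and put $g=\lambda*\varphi_t$. Half the mass of $\nu$ lies in a fixed ball, so the density $\rho$ of $X$ satisfies
$$\rho(w)\ge C^{-1}e^{-|w|^2/2t-C|w|}.$$
Hence $\int|\varphi_t(z-w)|^s\rho(w)^{1-s}\,dw$ is bounded for $z$ in any bounded subset of $\mathbb C^n$. By Hölder's inequality, $g$ is entire, with local bounds independent of $\nu$ and $\eta$.

Symmetry of $g'$ is automatic for $n=1$. In the quadratic case we may couple $X$ and $X+u$ optimally. By Brenier's theorem [14], $X+u$ is then the gradient of a convex function evaluated at $X$. So $\lambda$ and $g$ are gradients. Montel's theorem provides $\mathcal K$.

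We have
$$\mathbb E[\lambda(X)\mid y]=g(y),\qquad \mathbb E[\lambda(X)B_t^\top\mid y]=t\,g'(y),$$
which gives the $L^{s'}$ bounds. Given $(y,Z,\Gamma)$, the vector $\Gamma\xi+B_t$ has the same law as $(\mathrm{Id}+\Gamma\Gamma^\top/t)^{1/2}B_t$. Apply (10) with
$$Z'=Z+\big((\mathrm{Id}+\Gamma\Gamma^\top/t)^{1/2}-\mathrm{Id}\big)B_t=Z+\frac{\Gamma\Gamma^\top B_t}{2t}+O(|\Gamma|^4|B_t|).$$
This yields (9) with an additional error $\eta$.

Finally, suppose $\nu_j\to\nu$ and $g_j\to g$, where $g_j$ has these properties at $\nu_j$ with errors $\eta_j\to0$. Given $(y,Z,\Gamma)$, realize $y_j\sim\nu_j$ with $y_j\to y$ in $L^s$. Then $g_j(y_j)$ and $g_j'(y_j)$ converge in probability and are bounded in $L^{s'}$, so they converge weakly in $L^{s'}$. Thus $g\in\partial G(\nu)$. This proves both assertions. ∎

### B. The Response to Weak Noise

For $0\le T\le1$, a *$T$-extremal at $\mu$* consists of a joint law of $(x,v)$, a field $g\in\mathcal K$ and a vector $\ell$, subject to the following conditions. We require $x\sim\mu$, $v\in L^s$ and $\mathbb Ev=0$. With $y=x-Tv$, we require
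$$c'(v)=g(y)-\ell,\qquad Tg'(y)+\beta(v)\,\mathrm{Id}\succeq0,\qquad \|g(y)\|_{s'}\le C_1.\tag{11}$$
Lastly, $g$ must lie in the closure of the union of the sets $\partial G(\nu)$ over $\mathcal W_s(\nu,\mu)\le2C_0\sqrt T$.

The *spectral measure* of an extremal is the finite measure $\mathfrak m$ on $\mathbb R$ defined by
$$\int\psi\,d\mathfrak m=\mathbb E\big[\beta(v)\,\mathrm{tr}\,\psi\big(g'(y)/\beta(v)\big)\big]\tag{12}$$
for bounded continuous $\psi$. The integrand is taken to be $0$ where $\beta(v)=0$. For $T>0$, the measure is supported in $[-1/T,\infty)$.

Extremals have a compactness property. By (11),
$$c_0\|v\|_s^s\le\mathbb Ec'(v)\cdot v=\mathbb Eg(y)\cdot v\le C_1\|v\|_s.$$
So $\|v\|_s$ and $\ell$ are uniformly bounded. The integrand in (12) is continuous in $(x,v,g,T)$ and uniformly integrable. Any sequence of extremals therefore has a subsequence converging to an extremal, with weak convergence of the spectral measures, in each of two situations:

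- $T$ and $\mu$ are fixed.
- $T_j\to0$ and $\mu_j\to\mu$. By Lemma 2, the limit is then a $0$-extremal at $\mu$.

**Lemma 3.** Fix $\mu$, $T>0$ and $M$, and put $\tau_k=(M-k)h$. Let $\sigma\to0$ through points where $J(\mu;\cdot)$ is differentiable, with $\sigma_k/|\sigma|\to\omega:=(M-1)^{-1/2}$ for every $k$. Then there is a $T$-extremal at $\mu$ such that, along a subsequence,
$$\frac1{\sigma_k}\frac{\partial J}{\partial\sigma_k}\longrightarrow\int\psi_{\tau_k}\,d\mathfrak m,\qquad k=1,\dots,M-1.\quad\square$$

*Proof.* Constants may depend on $T$ and $M$. For each $\sigma$, choose an $\eta$-optimal control in (6) and a field $g\in\partial G(y)$.

*Step 1: first-order conditions.* Keep the control fixed and change $\sigma_k$ by $\delta$. By (9),
$$J(\sigma+\delta e_k)\le J(\sigma)+\eta+\delta\,\mathbb Eg(y)\cdot\xi_k+C\delta^2.$$
Take $\delta=\pm\sqrt\eta$. By differentiability, we can choose $\eta\le|\sigma|^4$ so small that
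$$\big|\mathbb Eg(y)\cdot\xi_k-\partial J/\partial\sigma_k\big|\le|\sigma|^2.\tag{13}$$

Put $P_k=\mathbb E[g(y)\mid\mathcal F_{k-1}]$, so that $P_M=g(y)$, and put $\ell_k=\mathbb E[P_k-c'(v_k)]$. Add to $v_k$ a centered $\mathcal F_{k-1}$-measurable $Z$ with $\|Z\|_s=\sqrt\eta$. By (9), $\mathbb E(c'(v_k)-P_k)\cdot Z\ge-C\eta$. By duality,
$$\|c'(v_k)+\ell_k-P_k\|_{s'}\le C|\sigma|^2.\tag{14}$$

*Step 2: an energy estimate.* An agent may ignore the noise, so (9) with $Z=\zeta$ gives $J(\sigma)\le J(0)+C|\sigma|^2$. In the noiseless problem, the constant randomized control $\hat v=(x-y)/T$ reaches the same $y$. Hence $J(0)\le T\,\mathbb Ec(\hat v)+G(y)$.

Let $\mathsf B(v,w)=c(v)-c(w)-c'(w)\cdot(v-w)$. The last two inequalities give
$$h\sum_k\mathbb E\,\mathsf B(v_k,\hat v)+\mathbb Ec'(\hat v)\cdot\zeta=h\sum_k\mathbb Ec(v_k)-T\,\mathbb Ec(\hat v)\le C|\sigma|^2.\tag{15}$$
Convexity of $c$ gives
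$$|c'(v)-c'(w)|^2\le2\,\mathsf B(v,w)\max_{[v,w]}\beta.\tag{16}$$
By Hölder's inequality, $\|c'(v_k)-c'(\hat v)\|_{s'}\le C\sqrt e$, where $e=\sum_k\mathbb E\,\mathsf B(v_k,\hat v)$.

Since $v_1$ is independent of $\zeta$, we have $\mathbb Ec'(v_1)\cdot\zeta=0$. So (15) yields $e\le C|\sigma|^2+C|\sigma|\sqrt e$. Therefore
$$e\le C|\sigma|^2,\qquad \|c'(v_k)-c'(v_1)\|_{s'}+|\ell_k-\ell_1|\le C|\sigma|.\tag{17}$$
By strict convexity and tightness, $v_k-v_1\to0$ and $\hat v-v_1\to0$ in probability.

By (14) and (17), the martingale differences
$$\Delta_k=(P_{k+1}-P_k)/|\sigma|$$
are bounded in $L^{s'}$. Pass to a subsequence along which $g$, $\ell_1$ and each $(\ell_k-\ell_1)/|\sigma|$ converge, and $(x,v_1,(\xi_k),(\Delta_k))$ converges in law. Denote the limit of $v_1$ by $v$. In the limit, each $\xi_k$ is independent of $(x,v)$.

*Step 3: the limit is an extremal.* Let $\Gamma$ be a continuous function of $(x,v_1)$ with $|\Gamma|\le1$. Adjoin an independent standard scalar Gaussian $\xi$ to $\mathcal F_0$, and subtract $\delta\Gamma\xi/T$ from every $v_k$. This replaces $y$ by $y+\delta\Gamma\xi$. By (9),
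$$-\eta\le\frac{\delta^2}{2}\,\mathbb E\Big[\frac{|\Gamma|^2}{TM}\sum_k\beta(v_k)+\Gamma\cdot g'(y)\Gamma\Big]+C\delta^3.$$
The integrand is uniformly integrable. Let $\sigma\to0$ and then $\delta\downarrow0$. As $\Gamma$ is arbitrary, we obtain the matrix inequality in (11). The other conditions for an extremal follow from (14) with $k=M$, uniform integrability, Fatou's lemma and (8).

*Step 4: linearization.* Before passing to the limit, put
$$y_0=x-Tv_1,\qquad\beta=\beta(v_1),\qquad\Theta=g'(y_0).$$
For a fixed $m$, let $A=\{\beta>1/m,\ |x|+|v_1|<m\}\in\mathcal F_0$. On $A$, with errors understood in probability, (14) and (17) give
$$v_k-v_1=\beta^{-1}(P_k-P_1+\ell_1-\ell_k)+o(|\sigma|).$$
Taylor expansion, which is uniform over $\mathcal K$, gives
$$g(y)=g(y_0)+\Theta\Big(\zeta-h\sum_k(v_k-v_1)\Big)+o(|\sigma|).$$
We also have the exact identities
$$g(y)=P_1+|\sigma|\sum_k\Delta_k,\qquad h\sum_k(P_k-P_1)=|\sigma|\sum_k\tau_k\Delta_k.$$
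Consequently
$$Y=1_A\sum_{k=1}^{M-1}\Big[(\mathrm{Id}+\tau_k\Theta/\beta)\Delta_k-\frac{\sigma_k}{|\sigma|}\Theta\xi_k\Big]$$
differs from an $\mathcal F_0$-measurable vector by a term that tends to $0$ in probability.

The vector $Y$ is bounded in $L^{s'}$ and has conditional mean zero given $\mathcal F_0$. Let $Y'$ be a conditionally independent copy. Then $Y-Y'\to0$ in probability, and hence in $L^1$. Conditional Jensen gives $Y\to0$ in $L^1$.

The $k$-th summand of $Y$ equals $\mathbb E[Y\mid\mathcal F_k]-\mathbb E[Y\mid\mathcal F_{k-1}]$, so it also tends to $0$. Pass to the limit in law and let $m\to\infty$. Since $\tau_k<T$, (11) makes $\mathrm{Id}+\tau_k\Theta/\beta$ invertible. Thus, in the limit,
$$\Delta_k=\omega\,\beta\,\psi_{\tau_k}(\Theta/\beta)\,\xi_k\qquad\text{on }\{\beta>0\}.$$

It remains to consider $\{\beta=0\}$. The variables $\mathsf B(v_k,\hat v)/|\sigma|^2$ are tight, and the maximum in (16) differs from $\beta(v_1)$ by $o(1)$. So (14) and (16) show that, on this set, the limit $\Delta_k$ is the deterministic constant $\lim(\ell_{k+1}-\ell_k)/|\sigma|$. This set therefore contributes nothing to $\mathbb E\Delta_k\cdot\xi_k$.

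Finally, $\Delta_k\cdot\xi_k$ is uniformly integrable, so
$$|\sigma|^{-1}\,\mathbb Eg(y)\cdot\xi_k=\mathbb E\Delta_k\cdot\xi_k\longrightarrow\omega\int\psi_{\tau_k}\,d\mathfrak m.$$
Together with (13), this proves the lemma. ∎

### C. Consequences of a Finite-Dimensional Solution

Call laws $\mu^1,\dots,\mu^m$ *tied* if the following holds for all $T$ and $M$. The gradients of $J(\mu^j;\cdot)$ are linearly dependent at every $\sigma\in(0,\infty)^{M-1}$ where all these functions are differentiable.

**Lemma 4.** If $\mu^1,\dots,\mu^m$ are tied, there are $0$-extremals at these laws whose spectral measures are linearly dependent on $\mathbb R\setminus\{0\}$. □

*Proof.* By Rademacher's theorem, Lemma 3 applies to all $m$ laws along a common sequence. We obtain $T$-extremals and a unit vector $\gamma$ such that
$$\sum_j\gamma_j\int\psi_\tau\,d\mathfrak m^j=0,\qquad\tau=\frac TM,\ \frac{2T}M,\dots,\frac{(M-1)T}M.$$
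Let $M\to\infty$ through powers of $2$. By compactness, there are $T$-extremals and a unit vector for which this holds at all dyadic $\tau/T\in(0,1)$. By Lemma 1, $\sum_j\gamma_j\mathfrak m^j$ is concentrated at $0$. Now let $T\to0$ and use compactness again. ∎

Given $\mu$ and points $z_1,\dots,z_{2d+2}$, write
$$\mu_w=\Big(1-\sum_jw_j\Big)\mu+\sum_jw_j\delta_{z_j}.$$
We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ takes equal values at some antipodal pair.

**Lemma 5.** Assume (S), (C) or (U). For every small $w_0>0$ there are nonzero vectors $w^1,\dots,w^m\in[0,w_0]^{2d+2}$, with pairwise disjoint supports, such that the laws $\mu_{w^1},\dots,\mu_{w^m}$ are tied. □

*Proof.* *Case (S).* For a unit vector $\gamma\in\mathbb R^{d+1}$, let $w(\gamma)=w_0(\gamma^+,\gamma^-)$, using positive and negative parts. Then $w(\gamma)$ and $w(-\gamma)$ are nonzero and have disjoint supports.

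Approximate $\mu$ and the $\delta_{z_j}$ by members of $\mathcal M$. By Borsuk–Ulam, some $\gamma$ gives the same $S$ for the two approximating mixtures with weights $w(\pm\gamma)$. They then have the same $J_L$ for all $T,M,L,\sigma$. Refine the approximation, extract a convergent subsequence of the $\gamma$, and use continuity and (7). We obtain
$$J(\mu_{w(\gamma)};\cdot)=J(\mu_{w(-\gamma)};\cdot)\qquad\text{for all }T,M.$$
These two laws are tied.

*Case (C).* Take $w^j=w_0e_j$ for $j=1,\dots,d+1$, and suppose the gradients are independent at some $\sigma$. Choose a $(d+1)$-dimensional subspace on which the differential of $(J(\mu_{w^j};\cdot))_j$ is injective. On a small sphere centered at $\sigma$ and parallel to this subspace, that map separates every antipodal pair. By (7), the same is true with $J_L$ in place of $J$ for large $L$.

However, $\theta$ takes equal values at some antipodal pair. At that pair the values $J_L$ agree on $\mathcal M$, and hence on all laws by continuity. This is a contradiction.

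*Case (U).* Suppose that $\sigma$ and $\sigma'$ give the same $\theta$. Join two independent initial states with densities by a segment in $L^s$. Every point of the segment has a density, so at every point the two problems have a common optimal first control.

Absorb a displacement along the segment into this first control. The resulting change in cost is a smooth upper bound for the increments of both values, and it is the same for both problems. So the two Lipschitz value functions have equal derivatives almost everywhere on the segment. By density, $J_L(\cdot;\sigma)-J_L(\cdot;\sigma')$ is constant.

Thus the $d+1$ continuous quantities $(\theta,J_L(\delta_0;\sigma))$ determine $J_L(\cdot;\sigma)$. Repeat the argument for (C) with $d+2$ laws. ∎

### D. The Feedback Is Affine

Call $\mu$ *regular* if it has a positive density and $\partial G(\mu)$ consists of a single field $g$.

**Lemma 6.** Regular laws are dense among the laws with $\|x\|_s<\varrho$. If $x$ has a regular law, then for every smooth compactly supported field $\phi$,
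$$\frac{d}{d\delta}\,G(x+\delta\phi(x))\Big|_{\delta=0}=\mathbb Eg(x)\cdot\phi(x).\quad\square\tag{18}$$

*Proof.* Start from $x$ with a positive density. Let $\chi$ range over a small open ball of bounded $C^1$ fields, so that $\mathrm{id}+\chi$ is a diffeomorphism. Fix a test field $\phi$ and an integer $m$. Consider the set of $\chi$ for which some $g,\tilde g\in\partial G(x+\chi(x))$ satisfy
$$\mathbb E\,(g-\tilde g)(x+\chi(x))\cdot\phi(x)\ge1/m.$$

This set is closed by Lemma 2. It has empty interior, because $G$ is differentiable almost everywhere along each line in direction $\phi$, and at such points (9) forces the expectation to vanish. Apply Baire's theorem, with $\phi$ ranging over a countable dense family. For a dense set of $\chi$, the law of $x+\chi(x)$ is regular.

For (18), apply (9) both at $x$ and at $x+\delta\phi(x)$. The fields in $\partial G(x+\delta\phi(x))$ tend to $g$ as $\delta\to0$, so the two resulting bounds agree to first order. ∎

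**Lemma 7.** Assume (S), (C) or (U). At every regular law,
$$g(z)=\ell+c'\big(K(z-\bar x)\big)\tag{19}$$
for a vector $\ell$ and a symmetric matrix $K$. At every law with $\|x\|_s<\varrho$, the set $\partial G$ contains a field of this form. □

*Proof.* Let $\mu$ be regular, and put $v(z)=(c')^{-1}(g(z)-\ell)$. Exactly one $\ell$ gives $\mathbb Ev(x)=0$, so there is exactly one $0$-extremal at $\mu$. It suffices to show that $v$ is affine.

Let $O=\{z:\beta(v(z))>0\}$. If $O$ is empty, the continuous map $v$ takes finitely many values and is constant. Otherwise, $v$ is analytic on the open set $O$, with $v'=g'/\beta(v)$. For $a\in\mathbb R$, let $O_a$ be the set of $z\in O$ at which $a$ is an eigenvalue of $v'(z)$. For any $g\in\mathcal K$ and any $\ell$,
$$O_a\ \text{ is Lebesgue-null or equals }O.\tag{20}$$
In the quadratic case, this holds because $\det(g'-a\,\mathrm{Id})$ is analytic. In the scalar case, if $O_a$ is not null then $v(z)=az+b$ on an interval. The identity $g(z)=\ell+c'(az+b)$ then extends to all of $\mathbb R$.

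Let $\mathcal A$ consist of $0$ and the at most $n$ numbers $a$ with $O_a=O$.

*Suppose that all eigenvalues of $v'$ lie in $\mathcal A$.* Then they are locally constant on $O$. In the scalar case $v$ is affine, as just shown. In the quadratic case $g'$ is a bounded Hessian with constant trace. Its entries are bounded harmonic functions, so they are constant by Liouville's theorem.

*Suppose otherwise.* On a nonempty open subset of $O$, the matrix $v'(z)$ has an eigenvalue outside $\mathcal A$. Let $a(z)$ be the largest such eigenvalue. By (20) and Fubini's theorem, we can choose $z_1,\dots,z_{2d+2}$ in this subset so that $a(z_j)$ is not an eigenvalue of $v'(z_i)$ for $i\ne j$. Choose a compact interval $U_j\not\ni0$, with $a(z_j)$ in its interior, that misses the spectrum of $v'(z_i)$ for every $i\ne j$.

By compactness and uniqueness, all $0$-extremals at $\mu_w$ approach the one at $\mu$ as $w\to0$. So for small $w$, every such extremal has all $z_i$ in its set $\tilde O$, and the spectrum of its Jacobian $\tilde v'(z_i)$ meets $U_j$ exactly when $i=j$.

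By (20), $\tilde O_a$ is then null for every $a\in U_j$. Thus the absolutely continuous part of $\mu_w$ contributes no atom in $U_j$ to the spectral measure. It follows that
$$\tilde{\mathfrak m}\text{ has an atom in }U_j\quad\Longleftrightarrow\quad w_j>0.$$
For nonzero weight vectors with disjoint supports, each spectral measure therefore has a nonzero atom that none of the others has. The measures are linearly independent on $\mathbb R\setminus\{0\}$, contradicting Lemmas 4 and 5.

This proves (19) at regular laws. Compactness of $\mathcal K$ bounds $\ell$ and $K$. The last assertion follows from density and the closed graph. ∎

### E. Proofs of the Main Results

*Proof of Theorem 1.* Let $x,x'$ be independent, with the same mean $m$ and the same covariance. Put
$$x_\alpha=m+(x-m)\cos\alpha+(x'-m)\sin\alpha,\qquad0\le\alpha\le\pi/2,$$
and take $\varrho$ large enough to contain this curve. By Lemma 7, $\partial G(x_\alpha)$ contains a field $\ell+K(z-m)$. Its pairing with $dx_\alpha/d\alpha$ is
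$$\sin\alpha\cos\alpha\ \mathrm{tr}\,K(\mathrm{cov}\,x'-\mathrm{cov}\,x)=0.$$
By (9), $G(x_{\alpha'})\le G(x_\alpha)+C|\alpha'-\alpha|^2$ for nearby $\alpha,\alpha'$. So $G(x)=G(x')$. This holds for all $t$ and $\kappa$, and (5) gives $D(x)=D(x')$.

For the converse, write any control by linear regression as
$$u_k=\bar u_k+K_k(x_k-\bar x_k)+w_k,$$
where $w_k$ is centered and uncorrelated with $x_k$. From another initial law with the same mean and covariance, use the same $\bar u_k$ and $K_k$, with a fresh independent $w_k$ of the same covariance. By induction, all means and covariances agree. The costs therefore agree, and (S) holds. ∎

*Proof of Proposition 1.* Formula (4) is a case of (C), so Theorem 1 applies. Let $\mathcal V$ be the span of the values obtained from $F$ by prepending steps without state cost. It is finite-dimensional. Its elements are continuous functions of $m=\bar x$ and $w=\mathrm{var}(x)$, with at most linear growth in $w$.

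Uncontrolled steps show that $\mathcal V$ is invariant under
$$(m,w)\mapsto(am,\ a^2w+\sigma^2).$$
Translations in $w$ act on $\mathcal V$ as a matrix semigroup $e^{tH}$. Dilations make $H$ similar to $a^2H$ for every $a>0$, so $H$ is nilpotent. Hence $F$ is polynomial in $w$. By the growth bound,
$$F=\alpha(m)w+f(m),$$
with $\alpha\ge0$ continuous.

Prepend a noiseless step with $a=b=1$ and weight $r$, and let $\bar r\to\infty$. The limit
$$\frac{r\,\alpha(m)}{r+2\alpha(m)}\,w+f(m)$$
lies in $\mathcal V$. If $\alpha$ took an interval of values, these functions would be linearly independent for distinct $r$, since their poles in $\alpha$ differ. So $\alpha$ is constant. Let $\kappa\to\infty$ and use (5) and the finiteness of $D$. ∎

*Proof of Theorem 2.* Write $G_t$ to show the dependence on $t$. Let $x$ have a law that is regular for $G_{2t}$, with field $g$ as in (19). By Lemma 7, with a larger radius if needed, $\partial G_t(x+B_t)$ contains a field
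$$\tilde g(z)=\tilde\ell+c'\big(\tilde K(z-\bar x)\big).$$
Since $G_{2t}(\cdot)=G_t(\cdot+B_t)$, comparing (9) with (18) gives $g=\tilde g*\varphi_t$.

The coefficients of the odd power $z^{s-1}$ show that $K=\tilde K$. Hence $\tilde g*\varphi_t-\tilde g$ is constant. If $K\ne0$, this polynomial has degree exactly $s-3\ge1$. Therefore $K=0$.

By density and the closed graph, $\partial G_{2t}$ contains a constant field at every law in the open ball. By (9), $G_{2t}$ is constant along segments between variables with equal means. Since $\varrho$ is arbitrary, (5) shows that $D$ depends only on the mean.

Conversely, if $D$ depends only on the mean, replacing each control by its mean does not increase the cost. So (S) holds with $S=\bar x$. ∎

*Proof of Proposition 2.* Let $(B_t)$ be an independent Brownian motion. Take $\lambda_k>0$ and $0\le t_1\le\dots\le t_{d+1}$. For Gaussian noise,
$$\sum_kq_k\,D\big(\lambda_k(x+B_{t_k})\big)$$
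is the value of an uncontrolled instance. Apply Borsuk–Ulam to $\theta$ on a sphere of positive weights $q$. It shows that the $d+1$ summands are linearly dependent on $\mathcal M$, and hence on $\mathcal P_s$. For general noise, use normalized sums and pass to the limit in a normalized linear relation.

So the functionals $D(\lambda(\cdot+B_t))$ span a finite-dimensional space. It is invariant under dilations and Gaussian convolution. As in Proposition 1, the generator of convolution is nilpotent. Thus $t\mapsto D(x+B_t)$ is a polynomial.

Chen and Niles-Weed [15, Theorem 2.3] prove that if two compactly supported laws have equal moments up to order $j\ge1$, then
$$\mathcal W_s(x+B_t,\ x'+B_t)=O(t^{-j/2})\qquad\text{as }t\to\infty.$$
With $j=m+1$, the polynomial $D(x+B_t)-D(x'+B_t)$ is $O(t^{-1/2})$. It therefore vanishes identically, and in particular at $t=0$. ∎

## VI. Illustrative Examples

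All examples are scalar. Let $X_j$ take each of the values $\pm j$ with probability $1/(2j^2)$, and the value $0$ otherwise. Then
$$\mathbb EX_j=0,\qquad\mathrm{var}(X_j)=1,\qquad\mathbb E|X_j|=1/j,\qquad\mathbb EX_j^4=j^2.$$

### A. Example 1: Skewness and Kurtosis

Let $D(x)=\mathbb Ef(x-\bar x)+\bar x^{2p}$, where $f\ge0$ is a quartic polynomial, not necessarily convex, and $p$ is a positive integer. Condition (3) follows from Fatou's lemma. Since $D(X_j)\to\infty$, the cost is not a function of the mean and variance. So (S), (C) and (U) all fail for every control cost in Theorems 1 and 2.

For $f(v)=c(v)=v^4$ and no noise, the value is $\alpha\,\mathbb E(x-\bar x)^4+\bar\alpha\,\bar x^{2p}$, as in [1]. The failure is therefore caused by the additive noise.

### B. Example 2: Expectiles and Extremiles

Let $D_0$ be an expectile or extremile [16] at a level in $(1/2,1)$, minus the mean. It is $L^1$-Lipschitz, vanishes on constants and is positive otherwise. Put $D=D_0^{\,q}$ with $q\ge1$. Then $D(X_j)\to0$ while $D(X_1)>0$, so Theorems 1 and 2 exclude $D$.

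Proposition 2 also excludes (C) for any control cost. Fix a moment order. Mix each of the laws of $0$ and $X_1$ with mass $\Lambda^{-3/2}$ spread uniformly on $[-\Lambda,\Lambda]$. The means already agree. Their moments of order $j\ge2$ differ by $O(1)$, which is $O(\Lambda^{3/2-j})$ on the scale of the uniform part.

For large $\Lambda$, a small polynomial perturbation of one uniform density therefore matches all moments up to the fixed order. The two mixtures still converge in $\mathcal W_1$ to the laws of $0$ and $X_1$. Their costs therefore differ for large $\Lambda$.

### C. Example 3: Steering to a Target Law

Let $D$ be $0$ at one nondegenerate law in $\mathcal P_s$ and $\infty$ elsewhere. This cost is nonconvex as a function of the random variable, but it satisfies (3). With the control costs of Theorems 1 and 2, none of (S), (C), (U) holds, even when the target is Gaussian.

## VII. Concluding Remarks

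For linear games with additive noise and variance-penalized controls, closure on finitely many statistics characterizes mean–covariance costs among all costs satisfying (3). For scalar games with a higher-order convex polynomial control penalty, it leaves only costs of the mean. This answers the closing question of [1] negatively for additive noise and the control costs used there.

The theorems concern exact solutions that hold across coefficients and for a dense class of initial laws. They do not exclude approximations, isolated solvable instances, or solutions restricted to Gaussian initial laws. We have not classified solvable costs under multiplicative noise, or for vector states with non-quadratic control penalties.
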